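# Representation Systems for Incomplete RDF: Monotonicity and Blank Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The representation theorem of Nikolaou and Koubarakis for RDF$^i$ covers two fragments of CONSTRUCT queries, both without blank nodes in templates. We extend it to all generic queries that are monotone up to renaming of the blank nodes they create, working with finite graphs and set semantics and leaving the names of new blank nodes unspecified. For fragments that contain the basic AND-UNION-FILTER queries, this condition is also necessary if templates have no blank nodes or if queries may be composed.

## 1. INTRODUCTION

An incomplete database stands for many possible states of the world, so a query over it has many possible answers. A data model and a query language form a *representation system* if these answers can be stored as one database of the same model, without changing what later queries find to be certain [10]. For RDF, the question is complicated by the Open World Assumption (OWA) and by the ability of SPARQL queries to create blank nodes.

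[12] introduces RDF$^i$, in which the object of a triple may be an unknown value restricted by constraints. Its main result (Theorem 6.14) gives two representation systems. Both consist of CONSTRUCT queries without blank nodes in their templates. The patterns of the first use AND, UNION, and FILTER, and those of the second are well-designed. [12] asks which other fragments can be used. The journal version [13] works with the same two classes of patterns.

Later work shows how close these two fragments are. [11] proves that well-designed CONSTRUCT queries without blank nodes express only positive first-order queries. [5] proves that, when infinite graphs are admitted, the monotone queries of this form in core SPARQL are already expressible with AND, UNION, and FILTER. This leaves open the creation of blank nodes, recursion, queries that are monotone only on finite graphs, and the question of whether monotonicity is needed at all.

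### 1.1 Contributions

Our results concern finite graphs, set semantics, and constraint languages satisfying the mild assumptions of Section 2. Patterns are only required to be *generic*. This allows OPT, MINUS, projection, and property paths.

First, we prove that every set of queries that are *monotone up to renaming* of new blank nodes gives a representation system. In particular, the restriction on blank nodes can be removed from both parts of the theorem of [12], and property paths can be added. For a fixed query built from the operators above, the representing database is computed in polynomial time.

Second, we prove converses for fragments containing the first fragment of [12]. Among them there is a greatest one that gives a representation system, and its members without blank nodes in templates are exactly the monotone ones. If the representation must remain correct for compositions of queries, then monotonicity up to renaming is necessary and sufficient for arbitrary templates.

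Third, we show that blank nodes cannot be combined with unions of well-designed patterns. For one such query and one database of five triples, the certain answers to subsequent AND-UNION-FILTER queries are undecidable.

Finally, we show that polynomial size requires a departure from the evaluation scheme of [12]. With equality constraints, that scheme needs exponential size for every monotone query without blank nodes that the first fragment cannot express.

Sections 2 and 3 define databases and queries, and Section 4 gives the evaluation method. Section 5 contains the main theorem, and Section 6 deals with complexity. Related and future work follow in Sections 7 and 8. All proofs are in the Appendix.

## 2. THE RDF$^i$ FRAMEWORK

We recall the model of [12]. Fix a first-order language $\mathcal L$ with finitely many sorts and an intended structure. A class of its quantifier-free formulae, the $\mathcal L$-*constraints*, contains *true*, *false*, and all equalities $t_1\ \mathrm{EQ}\ t_2$. Each sort has its own equality.

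Let $C$ be the set of constants of $\mathcal L$. We assume that distinct constants have distinct values, as is implicit in the use of EQ for matching terms in [12]. We also assume that every sort has a constant and that some sort has two, written $0$ and $1$. Examples are ECL (equalities and inequalities over an infinite domain), and diPCL and dePCL (difference constraints over the integers and the rationals).

The sets $I$, $B$, and $L$ of IRIs, blank nodes, and ordinary literals make up the *normal* terms. The *special* terms are the members of $C$ and of the set $U$ of *e-literals*. There are infinitely many e-literals of each sort, and they act as variables in constraints.

An *e-triple* has its subject in $I\cup B$, its predicate in $I$, and any term as its object. An *RDF graph* is a finite set of e-triples without e-literals. It is *ground* if it has no blank nodes.

**DEFINITION 2.1.** *A* conditional graph *is a finite set of pairs $(t,\theta)$, where $t$ is an e-triple and $\theta$ is a conjunction of $\mathcal L$-constraints. An* RDF$^i$ database *$D=(G,\phi)$ consists of a conditional graph $G$ and a Boolean combination $\phi$ of $\mathcal L$-constraints, called the* global constraint.

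A *valuation* is a sort-preserving function $v:U\to C$, extended by the identity to all other terms. We write $v\models\theta$ if it makes $\theta$ true, and put $v(G)=\{v(t)\mid (t,\theta)\in G,\ v\models\theta\}$.

**DEFINITION 2.2.** *The set of* worlds *of $D=(G,\phi)$ is $W(D)=\{v(G)\mid v\models\phi\}$. The set $Rep(D)$ consists of the RDF graphs that contain a world of $D$.*

The set of all databases is denoted by $\mathcal D$.

## 3. GENERIC SPARQL QUERIES

Variables are normal or special. A *mapping* is a partial function sending normal variables to normal terms and special variables to $C$. Patterns have the set semantics of [14].

Filters are Boolean combinations of $\mathcal L$-constraints and the built-in conditions $=$ and $bound$. A constraint with an unbound or wrongly sorted argument is false. *AUF patterns* are built from triple patterns and the empty conjunction by AND, UNION, and FILTER. Queries contain no e-literals, and patterns contain no blank nodes.

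We need only one property of patterns.

**DEFINITION 3.1.** *Let $K\subseteq I\cup L\cup C$ be finite, and let $\Phi$ be a finite set of $\mathcal L$-constraints. An injection $h$ on $terms(X)\cup K$ is* admissible *for the RDF graph $X$ if:*

- *$h(X)$ is an RDF graph and $h$ is the identity on $K$;*
- *$h$ sends normal terms to normal terms, and members of $C$ to members of $C$ of the same sort;*
- *$h$ preserves the truth value of every well-sorted instance of a member of $\Phi$.*

*A* generic pattern *$P$ has a finite set $var(P)$ of variables. It assigns to each RDF graph $X$ a set $[\![P]\!]_X$ of mappings from subsets of $var(P)$ to $terms(X)$. For some $K$ and $\Phi$, it satisfies $[\![P]\!]_{h(X)}=h([\![P]\!]_X)$ for all $X$ and all admissible $h$.*

A *description* of $X$ is a copy of $X$ and $K$ with terms replaced by numbers. It records the kind and sort of each term, the number of each member of $K$, and the truth tables of $\Phi$. We call $P$ *tractable* if $[\![P]\!]_X$ can be computed from a description in polynomial time.

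Triple patterns and property paths are generic and tractable, where paths of length zero are matched only at nodes of the graph. The operators AND, UNION, FILTER, OPT, MINUS, and projection preserve both properties. One takes for $K$ the constants of the pattern and for $\Phi$ the constraints in its filters. Tests such as isBlank are outside this setting.

**DEFINITION 3.2.** *A* query *is a pair $q=(E,P)$, where $P$ is a generic pattern and the* template *$E$ is a finite set of triples of terms and variables. A* naming *over $X$ is an injection*
$$f:[\![P]\!]_X\times blank(E)\to B\setminus blank(X).$$
*Its values are called* names. *The corresponding* answer *consists of the legal RDF triples obtained from $E$, for each $\mu\in[\![P]\!]_X$, by replacing variables $x$ with $\mu(x)$ and blank nodes $b$ with $f(\mu,b)$. For a set $\mathcal G$ of RDF graphs, $[\![q]\!]_{\mathcal G}$ is the set of all answers over members of $\mathcal G$.*

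Namings are the renaming functions of [12], whose choice is left open there. We collect all choices, since a label picked by an implementation should not count as certain.

A query is *blank-free* if its template has no blank nodes. It then has a single answer $[\![q]\!]_X$, and our notation is that of [12]. For a class $\mathcal F$ of patterns, $\mathcal Q^C_{\mathcal F}$ is the set of queries with a pattern in $\mathcal F$, and $\mathcal Q^{C'}_{\mathcal F}$ is its blank-free part.

**DEFINITION 3.3.** *A query is* monotone up to renaming, *or* r-monotone, *if for all RDF graphs $X\subseteq Y$, every answer over $Y$ contains an answer over $X$.*

For blank-free queries this is ordinary monotonicity. Call a blank-free query *bounded* if, for some $k$, each triple of $[\![q]\!]_X$ is already returned on a subgraph of $X$ with at most $k$ triples.

**PROPOSITION 3.4.** *A monotone blank-free query is equivalent to a member of $\mathcal Q^{C'}_{AUF}$ if and only if it is bounded.*

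Thus reachability lies outside $\mathcal Q^{C'}_{AUF}$. So do some monotone queries written in the syntax of [12].

**EXAMPLE 3.5.** Let $\mathcal L$ be dePCL, and let the triples $(i,\mathrm{from},l)$ and $(i,\mathrm{to},r)$ describe an interval $[l,r]$. Consider the query that returns a fixed triple if the intervals cover $[0,1]$.

On a finite graph this happens exactly when some interval has $l\le 0<r$, and each right endpoint $e\in(0,1)$ satisfies $l\le e<r$ for some interval. This condition can be written with OPT and $\neg bound$. The query is monotone. It is not bounded, since none of the $n$ intervals $[j/n,(j+1)/n]$ can be omitted.

## 4. EVALUATING QUERIES ON RDF$^i$ DATABASES

The algebra of [12] does not suffice for templates with blank nodes.

**EXAMPLE 4.1.** Let $D$ contain $(s,p,\_u)$ and $(s,p,\_w)$, where $\_u$ and $\_w$ are unconstrained e-literals of the same sort. Let $q=(\{(b,p,o)\},(s,p,?c))$, where $b$ is blank and $?c$ is special.

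The algebra returns two unconditional triples $(b_1,p,o)$ and $(b_2,p,o)$. It is then certain that there are two subjects, although there is only one when $\_u$ and $\_w$ are equal. Moreover, the arbitrary labels $b_1$ and $b_2$ become certain.

We solve the first problem by simulating query evaluation inside the global constraint. We solve the second by keeping two disjoint supplies of names and letting an e-literal choose between them.

**THEOREM 4.2.** *For every query $q$ and database $D$ there is a database $D^q$ such that:*

*i) every world of $D^q$ is an answer to $q$ over a world of $D$;*

*ii) for every world $X$ of $D$, there are two namings over $X$ whose answers are worlds of $D^q$ and whose ranges are disjoint from each other and from $blank(D)$.*

*For fixed $q$ with a tractable pattern, $D^q$ is computable from $D$ in polynomial time.*

The construction never tests constraints for satisfiability, so the time bound holds for every $\mathcal L$.

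## 5. REPRESENTATION SYSTEMS

A *pipeline* $p$ is a finite, possibly empty, sequence of queries. The set $[\![p]\!]_{\mathcal G}$ is obtained by applying them in order. The *certain answer* is $cert(p,\mathcal G)=\bigcap[\![p]\!]_{\mathcal G}$, where the empty intersection is the set of all RDF triples.

For a set $\mathcal T$ of pipelines, $\mathcal G\equiv_{\mathcal T}\mathcal H$ means that $cert(p,\mathcal G)=cert(p,\mathcal H)$ for all $p\in\mathcal T$. We write $\mathcal Q^*$ for the set of pipelines over a set $\mathcal Q$ of queries.

**DEFINITION 5.1.** *$\langle\mathcal D,Rep,\mathcal Q\rangle$ is a* representation system *if for all $D\in\mathcal D$ and $q\in\mathcal Q$ there is $D'\in\mathcal D$ with*
$$Rep(D')\equiv_{\mathcal Q}[\![q]\!]_{Rep(D)}.$$
*It is* compositional *if this can be achieved with $\equiv_{\mathcal Q^*}$ in place of $\equiv_{\mathcal Q}$.*

The first notion is Definition 6.3 of [12]. The second guarantees that an answer can be passed through any number of further queries. The two coincide for languages closed under composition, such as the relational algebras of [10].

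Our tool is a version of the coinitiality of [10, 12] that disregards names.

**DEFINITION 5.2.** *Let $\beta\subseteq B$ be finite.*

- *We write $X\preceq_\beta Y$ if $h(X)\subseteq Y$ for some injection $h:blank(X)\to B$ that is the identity on $blank(X)\cap\beta$.*
- *A set of graphs is* $\beta$-anonymous *if it is empty or every blank node common to all its members lies in $\beta$.*
- *We write $\mathcal G\approx_\beta\mathcal H$ if both sets are $\beta$-anonymous and, for every $Y$ in either set, the other contains some $X\preceq_\beta Y$.*

**LEMMA 5.3.** *If $\mathcal G\approx_\beta\mathcal H$, then $\bigcap\mathcal G=\bigcap\mathcal H$, and $[\![q]\!]_{\mathcal G}\approx_\beta[\![q]\!]_{\mathcal H}$ for every r-monotone query $q$.*

This brings us to the main theorem.

**THEOREM 5.4.** *Let $\mathcal Q$ range over sets of queries in the sense of Definition 3.2.*

*a) If all members of $\mathcal Q$ are r-monotone, then $\langle\mathcal D,Rep,\mathcal Q\rangle$ is a compositional representation system, with $D'=D^q$.*

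*b) If $\mathcal Q\supseteq\mathcal Q^{C'}_{AUF}$ and $\langle\mathcal D,Rep,\mathcal Q\rangle$ is a compositional representation system, then all members of $\mathcal Q$ are r-monotone.*

*c) There is a set $\mathcal Q_{\max}$ such that, for $\mathcal Q\supseteq\mathcal Q^{C'}_{AUF}$, the triple $\langle\mathcal D,Rep,\mathcal Q\rangle$ is a representation system if and only if $\mathcal Q\subseteq\mathcal Q_{\max}$. A blank-free query belongs to $\mathcal Q_{\max}$ if and only if it is monotone.*

Compositionality cannot be dropped from part b).

**EXAMPLE 5.5.** Let $q$ have the template $\{(b,a,a)\}$, with $b$ blank, and the pattern
$$((a,a,a)\ \mathrm{OPT}\ (c,c,?x))\ \mathrm{FILTER}\ \neg bound(?x).$$
Adding $(c,c,c)$ to a graph makes the answer empty, so $q$ is not r-monotone.

For the same reason, $[\![q]\!]_{Rep(D)}$ contains the empty graph whenever $Rep(D)\ne\emptyset$, and it is then represented by the empty database. Also, $cert(q,\mathcal G)=\emptyset$ for every nonempty $\mathcal G$. Hence $q$ can be added to $\mathcal Q^{C'}_{AUF}$, and so $q\in\mathcal Q_{\max}$.

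### 5.1 Templates with Blank Nodes

A pattern is *weakly monotone* [3] if, for $X\subseteq Y$, every mapping in $[\![P]\!]_X$ has an extension in $[\![P]\!]_Y$. This makes every blank-free query over $P$ monotone [12]. Arbitrary templates call for a stronger property.

**DEFINITION 5.6.** *A pattern $P$ is* injectively monotone *if for all $X\subseteq Y$ there is an injection $\iota:[\![P]\!]_X\to[\![P]\!]_Y$ such that $\iota(\mu)$ extends $\mu$ for every $\mu$.*

**THEOREM 5.7.** *Let $\mathcal F$ be a class of generic patterns containing the AUF patterns. Then $\langle\mathcal D,Rep,\mathcal Q^C_{\mathcal F}\rangle$ is a compositional representation system if and only if every member of $\mathcal F$ is injectively monotone.*

Recall that an AND-FILTER-OPT pattern is *well-designed* (WD) if two conditions hold [14]. Every subpattern $P_1\ \mathrm{FILTER}\ R$ has $var(R)\subseteq var(P_1)$. For every subpattern $P_1\ \mathrm{OPT}\ P_2$, a variable of $P_2$ that occurs outside this subpattern also occurs in $P_1$.

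We define a larger class. Call a pattern *positive* if it is built like an AUF pattern, with property paths and projection also allowed.

The set $cv(P)$ of certainly bound variables is $var(P)$ for atomic patterns. It is the union for AND and the intersection for UNION. It is $cv(P_1)$ for $P_1\ \mathrm{FILTER}\ R$ and for $P_1\ \mathrm{OPT}\ P_2$. Projection intersects it with the variables retained.

**DEFINITION 5.8.** *XWD is the least class that contains the positive patterns and is closed under:*

- *$P_1\ \mathrm{AND}\ P_2$ and $P_1\ \mathrm{OPT}\ P_2$, when $var(P_1)\cap var(P_2)\subseteq cv(P_1)\cap cv(P_2)$;*
- *$P_1\ \mathrm{FILTER}\ R$, when $var(R)\subseteq cv(P_1)$.*

**PROPOSITION 5.9.** *XWD contains all well-designed patterns, and its members are injectively monotone.*

**COROLLARY 5.10.** *Each of $\mathcal Q^C_{AUF}$, $\mathcal Q^C_{WD}$, and $\mathcal Q^C_{XWD}$ gives a compositional representation system. For each fixed query in these fragments, the representing database is computable in polynomial time.*

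So blank nodes can be combined with UNION, and also with well-designed OPT. Unions of well-designed patterns are weakly monotone, so they can be used with blank-free templates. The three features cannot be used together.

**THEOREM 5.11.** *There are a query $q=(E,P_1\ \mathrm{UNION}\ P_2)$, with $P_1,P_2$ well-designed and one blank node in $E$, and a database $D$ of five unconditional ground triples, such that:*

*a) given $r\in\mathcal Q^{C'}_{AUF}$, it is undecidable whether $cert(r,[\![q]\!]_{Rep(D)})$ is nonempty;*

*b) no database $D'$ satisfies $Rep(D')\equiv_{\mathcal Q^{C'}_{AUF}}[\![q]\!]_{Rep(D)}$.*

By part a), no richer data model with decidable certain answers can represent this answer either. The proof relies on set semantics, under which UNION merges equal mappings.

## 6. CERTAIN ANSWER COMPUTATION

The coNP bound that [12] gives for $\mathcal Q^{C'}_{AUF}$ extends to the larger fragments.

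**COROLLARY 6.1.** *Fix a pipeline $p$ of r-monotone queries with tractable patterns. Given $D$ and an RDF graph $H$, deciding whether $H\subseteq cert(p,Rep(D))$ reduces in polynomial time to unsatisfiability of a global constraint. For ECL, diPCL, and dePCL, the problem is in coNP.*

### 6.1 The Size of Answers

The algebra of [12] keeps the global constraint. It builds a conditional graph $G'$ with $v(G')=[\![q]\!]_{v(G)}$ for every valuation satisfying that constraint. For fixed $q\in\mathcal Q^{C'}_{AUF}$, this graph has polynomial size. Over ECL, no other monotone blank-free query has this property, up to equivalence.

**THEOREM 6.2.** *Let $\mathcal L$ be ECL. Let $q$ be a monotone blank-free query that is not equivalent to a member of $\mathcal Q^{C'}_{AUF}$. For infinitely many $k$ there is a conditional graph $G$ with $2k$ members such that every conditional graph $G'$ satisfying $v(G')=[\![q]\!]_{v(G)}$ for all valuations $v$ has at least $2^k$ members.*

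## 7. RELATED WORK

The closest work is [12, 13], from which we take the model and the problem. Representation systems and coinitiality originate in [10]. [7] develops conditional tables with global conditions, including recursive queries over them. The link between monotonicity and open-world certain answers in SPARQL is made in [3]. Our converses use this link, after showing that a representation of a single ground graph must have that graph among its possible states.

Theorem 4.2 draws on familiar ideas. Genericity is used in [1] to reduce infinitely many valuations to finitely many cases. The encoding of a circuit with one variable per gate is from [15]. [6] uses circuits to avoid large provenance expressions for Datalog, and Theorem 6.2 is in the same spirit. Example 3.5 is an instance of the known failure of preservation theorems on finite structures [2].

[4] treats value invention over conditional instances in data exchange, and [9] studies certain answers when blank nodes in the data are existential. In both settings, two nulls may denote the same object. Here, as in [12], blank nodes are distinct terms that a later query can count. This is the source of both the injection in Definition 5.6 and the undecidability in Theorem 5.11.

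## 8. FUTURE WORK

Two questions remain. We have no intrinsic description of the members of $\mathcal Q_{\max}$ that create blank nodes without being r-monotone, such as the query of Example 5.5. By Theorem 5.4, none of them can join $\mathcal Q^{C'}_{AUF}$ in a compositional system. We have also not treated patterns that compute new literals, as aggregation does.

# APPENDIX

Sections A to D contain the proofs for Sections 3 to 6, in that order. Throughout, $a$ is a fixed IRI. A *test* is a member of $\mathcal Q^{C'}_{AUF}$ with template $\{(a,a,a)\}$. It *succeeds* on a graph if it returns this triple.

## A. PROOFS FOR SECTION 3

### A.1 Proof of Proposition 3.4

A mapping produced by an AUF pattern uses at most one triple per triple pattern. Hence members of $\mathcal Q^{C'}_{AUF}$ are bounded.

Conversely, let $q=(E,P)$ be monotone with bound $k$. Up to admissible injections there are finitely many graphs $Z$ with at most $k$ triples, since $K$, $\Phi$, and the set of sorts are finite.

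For each representative $Z$, replace its terms outside $K$ by new variables, normal or special as appropriate, and take the conjunction of the resulting triple patterns. Add a filter stating that these variables differ from each other and from the members of $K$, have the original sorts, and give all instances of $\Phi$ their original truth values. The matches of this pattern in $X$ are exactly the admissible $h$ with $h(Z)\subseteq X$.

For each $\mu\in[\![P]\!]_Z$, extend the pattern so that it binds each $x\in dom(\mu)$ to $h(\mu(x))$. To do so, repeat a triple pattern containing the variable or constant that stands for $\mu(x)$, put $x$ in its place, and equate the two in a filter.

Let $P'$ be the union of these patterns over all $Z$ and $\mu$, or an unsatisfiable pattern if there are none. By genericity, the restrictions to $var(P)$ of the mappings in $[\![P']\!]_X$ form the set
$$\bigcup\{[\![P]\!]_{X_0}\mid X_0\subseteq X,\ |X_0|\le k\}.$$
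The new variables do not occur in $E$. So $(E,P')$ returns the union of the corresponding answers $[\![q]\!]_{X_0}$. By monotonicity and boundedness, this union is $[\![q]\!]_X$. □

## B. PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.2

Let $D=(G,\phi)$ and $q=(E,P)$, with $K$ and $\Phi$ as in Definition 3.1. Let $T$ consist of $K$ and the terms in the e-triples of $G$. Order $T$ so that the e-literals come last.

*Profiles.* Let $\alpha_1,\dots,\alpha_n$ list the conditions in $G$, the equalities between special terms of $T$ of the same sort, and the well-sorted instances of $\Phi$ over $T$. The *profile* $\pi(v)\in\{0,1\}^n$ of a valuation $v$ records their truth values.

Call $s\in T$ a *leader* for $v$ if no earlier term of $T$ has the same value under $v$. Then $v$ is a bijection from the leaders to $v(T)$. Let $\Omega_v$ be the set of partial functions $\nu$ from $var(P)$ to the leaders with $v\circ\nu\in[\![P]\!]_{v(G)}$. Thus
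$$\nu\mapsto v\circ\nu\quad\text{is a bijection from }\Omega_v\text{ to }[\![P]\!]_{v(G)}.\tag{1}$$

Suppose that $\pi(v)=\pi(v')$. The two valuations have the same leaders, and $h(v(s))=v'(s)$ defines an injection on $v(T)$. Its restriction is admissible for $v(G)$, and $h(v(G))=v'(G)$. Genericity gives $\Omega_v=\Omega_{v'}$.

Hence there is a Boolean circuit with $n$ inputs and an output gate $g_\nu$ for each partial function $\nu:var(P)\to T$, such that on input $\pi(v)$ the gate $g_\nu$ is true exactly when $\nu\in\Omega_v$.

*The database.* Take a new e-literal $\_g$ for each gate $g$, and a further new e-literal $\_z$, all of the sort of $0$ and $1$. Write $[g]$ for $\_g\ \mathrm{EQ}\ 1$.

Let $\chi$ be the conjunction of one equivalence per gate. For the $i$-th input gate it is $[g]\leftrightarrow\alpha_i$. For an AND gate with inputs $g',g''$ it is $[g]\leftrightarrow([g']\wedge[g''])$, and the other gates are treated likewise. The global constraint of $D^q$ is
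$$\phi'=\phi\wedge\chi\wedge(\_z\ \mathrm{EQ}\ 0\ \vee\ \_z\ \mathrm{EQ}\ 1).$$

Choose distinct blank nodes $b_{\nu,j}\notin blank(D)$ for all $b\in blank(E)$, all $\nu$, and $j\in\{0,1\}$. The conditional graph $G'$ of $D^q$ consists of the pairs
$$(t,\ [g_\nu]\wedge\_z\ \mathrm{EQ}\ j),$$
where $t$ is a legal e-triple obtained from a member of $E$ by replacing variables according to $\nu$ and each $b\in blank(E)$ by $b_{\nu,j}$.

*Correctness.* Let $w\models\phi'$ and $j=w(\_z)$. Then $w\models\phi$. By $\chi$, we have $w\models[g_\nu]$ exactly when $\nu\in\Omega_w$.

Applying a valuation does not affect the legality of a triple, since all special terms are legal in the object position only. By (1), $w(G')$ is therefore the answer over $w(G)$ for the naming $(w\circ\nu,b)\mapsto b_{\nu,j}$. This proves i).

Given $v\models\phi$ and either value of $j$, reassign the new e-literals so that $\_z$ is $j$ and each $\_g$ is the value of $g$ on input $\pi(v)$. The resulting valuation satisfies $\phi'$ and leaves $v(G)$ unchanged. This proves ii).

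*Time.* For fixed $q$, both $n$ and the number $(|T|+1)^{|var(P)|}$ of outputs are polynomial in the size of $D$. A description of $v(G)$, with leaders serving as numbers, can be computed from $D$ and $\pi(v)$ in polynomial time. If $P$ is tractable, so can $\Omega_v$.

We clock this algorithm so that it also halts on strings that are not profiles. The standard simulation of machines by circuits then produces the required circuit in polynomial time. □

## C. PROOFS FOR SECTION 5

### C.1 Proof of Lemma 5.3

If one set is empty, so is the other, and both claims are trivial. Assume that neither is empty.

Let $t\in\bigcap\mathcal G$. Its blank nodes lie in $\beta$. For $Y\in\mathcal H$, take $X\in\mathcal G$ and $h$ witnessing $X\preceq_\beta Y$. Then $t=h(t)\in Y$. By symmetry, $\bigcap\mathcal G=\bigcap\mathcal H$.

Any blank node $b\notin\beta$ is absent from some $X\in\mathcal G$. It is then absent from an answer over $X$ whose naming avoids $b$. So $[\![q]\!]_{\mathcal G}$ is $\beta$-anonymous, and likewise $[\![q]\!]_{\mathcal H}$.

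Let $A'$ be an answer over $Y\in\mathcal H$, and take $X$ and $h$ as before. By r-monotonicity, $A'$ contains an answer $A''$ over $h(X)$, with naming $f''$ say. Extended by the identity to terms that are not blank, $h$ is admissible. Hence $\mu\mapsto h\circ\mu$ is a bijection from $[\![P]\!]_X$ to $[\![P]\!]_{h(X)}$.

Let $A$ be an answer over $X$ whose naming $f$ avoids $\beta$. Extend $h$ by
$$f(\mu,b)\mapsto f''(h\circ\mu,b).$$
The extension is injective, because $f''$ avoids $blank(h(X))$. It is the identity on $blank(A)\cap\beta$, and it sends $A$ to $A''$. Thus $A\preceq_\beta A'$. The other direction is symmetric. □

### C.2 Proof of Theorem 5.4

We first establish three lemmas for the converses.

**LEMMA C.1.** *A query that satisfies Definition 3.3 for all ground $X\subseteq Y$ is r-monotone.*

PROOF. Let $X\subseteq Y$ be arbitrary. Let $\sigma$ replace the blank nodes of $Y$ by distinct IRIs that occur nowhere in $Y$, $K$, or $E$. It is admissible for $Z\in\{X,Y\}$, so it identifies $[\![P]\!]_Z$ with $[\![P]\!]_{\sigma(Z)}$.

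Let $\tau$ act on a graph by deleting the triples with predicate in $\sigma(blank(Y))$ and then undoing $\sigma$. For a naming that avoids $blank(Y)$, the map $\tau$ sends the answer over $\sigma(Z)$ to the answer over $Z$ with the same naming.

Given an answer $A'$ over $Y$, let $\hat A'$ be the answer over $\sigma(Y)$ with the same naming. It contains no member of $blank(Y)$. By hypothesis, it contains an answer $\hat A$ over $\sigma(X)$.

The names that occur in $\hat A$ avoid $blank(Y)$. Any other names can be changed to do so without altering $\hat A$. Hence $\tau(\hat A)$ is an answer over $X$, and $\tau(\hat A)\subseteq\tau(\hat A')=A'$. □

**LEMMA C.2.** *Let $\mathcal T\supseteq\mathcal Q^{C'}_{AUF}$ be a set of pipelines. Suppose that for all $D$ and all $q\in\mathcal Q^{C'}_{AUF}$, some $D'$ satisfies $Rep(D')\equiv_{\mathcal T}[\![q]\!]_{Rep(D)}$. Then $cert(p,\{X\})\subseteq cert(p,\{Y\})$ for all $p\in\mathcal T$ and all ground $X\subseteq Y$.*

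PROOF. Let $D$ consist of the unconditional triple $(a,a,a)$. Let $q$ have template $X$ and pattern $(a,a,a)$. Then $[\![q]\!]_{Rep(D)}=\{X\}$, so $Rep(D')\equiv_{\mathcal T}\{X\}$ for some $D'$.

The identity query is in $\mathcal Q^{C'}_{AUF}$: its pattern is the union of two triple patterns, one with a normal and one with a special object variable. Hence every member of $Rep(D')$ contains $X$.

By filtering the same pattern, we get a test that succeeds exactly on graphs having a triple outside $X$. It fails on $X$, so it fails on some member of $Rep(D')$. That member must be $X$.

Since $Rep(D')$ is closed under supersets, it contains $Y$. Therefore
$$cert(p,\{X\})=cert(p,Rep(D'))\subseteq cert(p,\{Y\}).\qquad\square$$

**LEMMA C.3.** *If $\mathcal G\equiv_{\mathcal Q^{C'}_{AUF}}\mathcal H$, then $cert(r,\mathcal G)=cert(r,\mathcal H)$ for every monotone blank-free query $r=(E,P)$.*

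PROOF. Fix $Y\in\mathcal H$. Put $[\![P']\!]_X=[\![P]\!]_X$ if $|X|\le|Y|$. Otherwise, let $[\![P']\!]_X$ consist of all mappings from subsets of $var(P)$ to $terms(X)$.

The pattern $P'$ is generic. The query $r'=(E,P')$ is monotone and has bound $|Y|+1+|var(P)|$. By Proposition 3.4, it is equivalent to a member of $\mathcal Q^{C'}_{AUF}$. Its answer always contains that of $r$, so
$$cert(r,\mathcal G)\subseteq cert(r',\mathcal G)=cert(r',\mathcal H)\subseteq[\![r']\!]_Y=[\![r]\!]_Y.$$
Intersecting over $Y$ gives one inclusion, and symmetry gives the other. □

*Proof for part a).* Let $q\in\mathcal Q$ and $\beta=blank(D)$. We claim that
$$Rep(D^q)\approx_\beta W(D^q)\approx_\beta[\![q]\!]_{W(D)}\approx_\beta[\![q]\!]_{Rep(D)}.\tag{2}$$
If $W(D)$ is empty, all four sets are empty. Otherwise, Theorem 4.2 ii) gives two worlds of $D^q$ whose common blank nodes lie in $\beta$. So $W(D^q)$ and all its supersets are $\beta$-anonymous. The first relation now follows from the definition of $Rep$.

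For the second, Theorem 4.2 i) gives $W(D^q)\subseteq[\![q]\!]_{W(D)}$. Conversely, let $A'$ be an answer over $X\in W(D)$. By ii), some $A\in W(D^q)$ is an answer over $X$ with names outside $\beta$. Fixing $blank(X)$ and replacing these names by those of $A'$ shows that $A\preceq_\beta A'$.

The third relation follows from $W(D)\approx_\beta Rep(D)$ and Lemma 5.3.

By repeated use of that lemma, each relation in (2) is preserved by every pipeline in $\mathcal Q^*$ and gives equal certain answers. Hence $Rep(D^q)\equiv_{\mathcal Q^*}[\![q]\!]_{Rep(D)}$.

*Proof for part b).* Let $q\in\mathcal Q$. By Lemma C.1, it suffices to consider ground $X\subseteq Y$. Let $A$ and $A'$ be answers over $X$ and $Y$ respectively.

Form a test $r$ from the conjunction of the triples of $A$, replacing its blank nodes by normal variables. Add a filter requiring these variables to differ from each other and from all members of $I\cup L$ that occur in $A'$.

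Any two answers over $X$ differ only in their names, so $r$ succeeds on all of them. Apply Lemma C.2 with $\mathcal T=\mathcal Q^*$ to the pipeline $(q,r)$. It shows that $r$ succeeds on $A'$.

A match is an injection $h:blank(A)\to blank(A')$ with $h(A)\subseteq A'$. Since $X$ is ground, $h(A)$ is again an answer over $X$, as required.

*Proof for part c).* Let $\mathcal Q_{\max}$ consist of the queries $q$ for which $\mathcal Q^{C'}_{AUF}\cup\{q\}$ gives a representation system. By a), it contains every r-monotone query. Definition 5.1 is inherited by subsets of $\mathcal Q$. So every $\mathcal Q\supseteq\mathcal Q^{C'}_{AUF}$ that gives a representation system lies in $\mathcal Q_{\max}$.

Let $q^-$ be obtained from $q$ by deleting the template triples that contain a blank node. Over any graph $X$ there are two namings with disjoint ranges, so the intersection of all answers to $q$ over $X$ is $[\![q^-]\!]_X$. Thus
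$$cert(q,\mathcal G)=cert(q^-,\mathcal G)\quad\text{for all }\mathcal G.\tag{3}$$

For $q\in\mathcal Q_{\max}$, apply Lemma C.2 with $\mathcal T=\mathcal Q^{C'}_{AUF}\cup\{q\}$. Together with (3) and Lemma C.1, it shows that $q^-$ is monotone. If $q$ is blank-free then $q=q^-$, which proves the last claim of c).

Finally, let $\mathcal Q^{C'}_{AUF}\subseteq\mathcal Q\subseteq\mathcal Q_{\max}$. Given $q\in\mathcal Q$ and $D$, choose $D'$ with $Rep(D')\equiv_{\mathcal Q^{C'}_{AUF}}[\![q]\!]_{Rep(D)}$. For every $r\in\mathcal Q$ the query $r^-$ is monotone. By Lemma C.3 and (3), $r$ has the same certain answer on both sets. □

### C.3 Proof of Theorem 5.7

By Theorem 5.4, it suffices to show that $P$ is injectively monotone exactly when $(E,P)$ is r-monotone for all $E$.

Let $X\subseteq Y$, and let $\iota$ be as in Definition 5.6. Given a naming $f'$ over $Y$, put $f(\mu,b)=f'(\iota(\mu),b)$. This is a naming over $X$. Every legal triple produced by $\mu$ and $f$ is also produced by $\iota(\mu)$ and $f'$. So $(E,P)$ is r-monotone.

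Conversely, take a blank node $b$, distinct IRIs $p_0$ and $p_x$ for $x\in var(P)$, and the template
$$E=\{(b,p_0,p_0)\}\cup\{(b,p_x,x)\mid x\in var(P)\}.$$
Let $A\subseteq A'$ be answers over $X$ and $Y$. By its $p_0$-triple, the name of each $\mu\in[\![P]\!]_X$ is also the name of a unique $\iota(\mu)\in[\![P]\!]_Y$. The $p_x$-triples show that $\iota(\mu)$ extends $\mu$. Distinct mappings have distinct names, so $\iota$ is injective. □

### C.4 Proofs of Proposition 5.9 and Corollary 5.10

In a well-designed pattern, a variable that occurs both inside and outside a subpattern $P'$ belongs to $cv(P')$. We prove this by induction on $P'$. It is clear for triple patterns and for AND. For $P_1\ \mathrm{FILTER}\ R$ and $P_1\ \mathrm{OPT}\ P_2$, well-designedness puts the variable in $P_1$, where the induction hypothesis applies. Hence every subpattern meets the side conditions of Definition 5.8, and WD is contained in XWD.

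We prove injective monotonicity by induction on Definition 5.8. Fix $X\subseteq Y$. For a positive pattern, $\iota$ is the inclusion. For FILTER, $\mu$ and $\iota(\mu)$ agree on $var(R)$, so the injection for $P_1$ can be restricted.

For AND and OPT, let $\iota_1$ and $\iota_2$ be the injections for $P_1$ and $P_2$. Every mapping on either side binds all the shared variables. This has two consequences. Compatible $\mu_1,\mu_2$ have compatible images. Also, $\mu_i$ is recovered from $\mu_1\cup\mu_2$ by restriction to $var(P_i)$. Hence
$$\mu_1\cup\mu_2\mapsto\iota_1(\mu_1)\cup\iota_2(\mu_2)$$
is a well-defined injection on the join. This settles AND.

For OPT, we must also treat each $\mu_1$ that has no partner over $X$. Send it to any result over $Y$ whose restriction to $var(P_1)$ is $\iota_1(\mu_1)$. One exists by the definition of OPT. No other result over $X$ restricts to $\mu_1$, so the map remains injective.

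By Section C.3, all queries in the three fragments of the corollary are r-monotone. Their patterns are tractable, so Theorems 5.4 a) and 4.2 apply. □

### C.5 Proof of Theorem 5.11

A *tiling system* is a finite set of tiles with a horizontal and a vertical compatibility relation. It is undecidable whether a given system tiles some torus $\mathbb Z_n\times\mathbb Z_n$ [8]. We regard tiles as IRIs. All variables below are normal.

Let $D$ have global constraint *true* and the unconditional triples
$$(\mathrm{start},\mathrm{right},\mathrm{origin}),\quad(m,\mathrm{mark},m),$$
$$(m,\mathrm{fun},\mathrm{right}),\quad(m,\mathrm{fun},\mathrm{up}),\quad(m,\mathrm{fun},\mathrm{tile}).$$
Define
$$\begin{aligned}
R&=((?w,?e,?x)\ \mathrm{AND}\ (m,\mathrm{fun},?f))\ \mathrm{FILTER}\ (?e=\mathrm{right}\vee{?e}=\mathrm{up}),\\
S&=(?x,?f,?y),\qquad M=(m,\mathrm{mark},?z),\\
P_1&=R\ \mathrm{OPT}\ (S\ \mathrm{AND}\ M),\qquad P_2=(R\ \mathrm{AND}\ M)\ \mathrm{OPT}\ S.
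\end{aligned}$$
Both $P_1$ and $P_2$ are well-designed. With $b$ blank and $p_1,\dots,p_4$ new IRIs, let
$$E=\{(?x,?f,?y),\ (b,p_1,?w),\ (b,p_2,?e),\ (b,p_3,?x),\ (b,p_4,?f)\}.$$

Given a tiling system, let the test $r$ succeed when the graph contains any of the following:

1. two distinct subjects that have a common $p_i$-value for each $i=1,\dots,4$;
2. a right-then-up path and an up-then-right path from the same node to different nodes;
3. a right edge (an up edge) whose ends have tile values that do not form a horizontally (vertically) compatible pair.

Each item is a filtered conjunction, so $r\in\mathcal Q^{C'}_{AUF}$. We claim that $r$ fails on some member of $[\![q]\!]_{Rep(D)}$ exactly when the system tiles a torus.

Suppose that it tiles a torus. Let $Y$ consist of the triples of $D$ and the right, up, and tile triples of that torus. Its nodes are new IRIs, except that one of them is origin.

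Every $\rho\in[\![R]\!]_Y$ has exactly one extension matching $S$ and $M$. Both $P_1$ and $P_2$ return exactly these extensions. So an answer has one blank node per $\rho$, and item 1 does not occur. Its right, up, and tile triples are those of the torus, so items 2 and 3 do not occur either.

Conversely, suppose that $r$ fails on an answer $A$ over $Y\in Rep(D)$. Let $N$ be the set of normal terms that are objects of right or up triples of $Y$. It is finite and contains origin. For $x\in N$ and $f\in\{\mathrm{right},\mathrm{up},\mathrm{tile}\}$, choose $\rho\in[\![R]\!]_Y$ with $\rho(?x)=x$ and $\rho(?f)=f$.

If no normal $y$ has $(x,f,y)\in Y$, then $P_1$ returns $\rho$ and $P_2$ returns $\rho\cup\{?z\mapsto m\}$. If two such $y$ exist, then $P_1$ returns two extensions of $\rho$. In either case two distinct mappings extend $\rho$, and their names give item 1. So there is exactly one such $y$. We call it $f(x)$ and note that $(x,f,f(x))\in A$.

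Thus right and up are functions from $N$ to $N$. They commute, since item 2 does not occur. Since item 3 does not occur,
$$(i,j)\mapsto\mathrm{tile}(\mathrm{right}^i(\mathrm{up}^j(\mathrm{origin})))$$
is a correct tiling of $\mathbb N^2$. The powers of a function on a finite set are eventually periodic. For large $i$ and $j$, this tiling therefore has a common period $n$ in both directions, and it yields a tiling of $\mathbb Z_n\times\mathbb Z_n$. This proves a).

For b), suppose that $D'$ exists. Each of our tests is monotone, so it succeeds on all of $Rep(D')$ exactly when it succeeds on all worlds of $D'$. It inspects only triples with a normal object. In any world, these triples form a subset of the finitely many e-triples of $D'$.

Hence there is a finite list of graphs, independent of the tiling system, such that $r$ is certain exactly when it succeeds on every graph in the list. An algorithm with this list built in would decide the tiling problem, which is impossible. □

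## D. PROOFS FOR SECTION 6

### D.1 Proof of Corollary 6.1

Let $p=(q_1,\dots,q_k)$, $D_0=D$, and $D_i=(D_{i-1})^{q_i}$. Since $p$ is fixed, $D_k=(G',\phi')$ is computed in polynomial time. Theorem 5.4 a) gives
$$cert((q_i,\dots,q_k),Rep(D_{i-1}))=cert((q_{i+1},\dots,q_k),Rep(D_i))$$
for each $i$. Hence $cert(p,Rep(D))=\bigcap W(D_k)$.

We finish as in [12, Theorem 7.6]. For $t\in H$, let $\Theta_t$ be the disjunction of the following formulae over $(t',\theta)\in G'$:

- $\theta$, if $t'=t$;
- $\theta\wedge(\_u\ \mathrm{EQ}\ c)$, if $t'$ is $t$ with its object $c\in C$ replaced by an e-literal $\_u$ of the same sort.

Then $t\in v(G')$ exactly when $v\models\Theta_t$. So $H$ is certain exactly when no valuation satisfies $\phi'\wedge\bigvee_{t\in H}\neg\Theta_t$. For the three languages named, satisfiability of quantifier-free formulae is in NP. □

### D.2 Proof of Theorem 6.2

By Proposition 3.4, $q$ is not bounded. So for infinitely many $k$ there are a graph $X=\{t_1,\dots,t_k\}$ and a triple $t\in[\![q]\!]_X$ that is returned on no proper subgraph of $X$. Put
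$$G=\{(t_i,\ \_u_{i,j}\ \mathrm{EQ}\ 1)\mid 1\le i\le k,\ j\in\{0,1\}\}.$$

Let $G'$ be as in the statement. Choose distinct constants $c_{i,j}\ne 1$ that occur in neither $G'$ nor $t$. For $s\in\{0,1\}^k$, let $v_s$ send $\_u_{i,j}$ to $c_{i,j}$ when $j\ne s_i$, and send all other e-literals to $1$. Then $v_s(G)=X$, so some member of $G'$ produces $t$ under $v_s$.

Suppose that the same member $(t',\theta)$ serves both $s$ and $s'$, where $s_i\ne s'_i$. Put $\_u=\_u_{i,s_i}$ and $c=c_{i,s_i}$. Under $v_{s'}$, the e-literal $\_u$ has value $c$, and no other term of $G'$ does. Hence $\_u$ does not occur in $t'$, and $\theta$ equates $\_u$ with no other term.

Let $v$ be obtained from $v_s$ by sending $\_u$ to $c$. All equalities in $\theta$ remain true. So do all inequalities, because no other term of $G'$ has value $c$ under $v$. Thus $t\in v(G')$. But $v(G)=X\setminus\{t_i\}$, on which $q$ does not return $t$, a contradiction.

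The $2^k$ strings therefore require distinct members of $G'$. □
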